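# Cheap Regression: Minimax Rates of Active Learning from Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric regression in which the learner chooses its query points sequentially. With passive sampling, the minimax rate can be read off the metric entropy of the function class. To our knowledge, no comparable rule was available for active sampling, and the rate was open even for piecewise smooth functions. We give such a rule. It replaces the metric entropy by an average, over $\delta\in(0,1)$, of the entropy that remains when a set of measure $\delta$ may be left blank. We propose CheapFit, an algorithm that samples from regions of decreasing width and attains the resulting bound, up to logarithmic factors, for every bounded class. We prove a lower bound of the same form for every class closed under contractions. For functions on $[0,1]^d$ with $\alpha$-smooth pieces and $\gamma$-smooth boundaries, we show that the minimax squared error is $\Theta(n^{-2\alpha/(2\alpha+d)}+n^{-\gamma/(d-1)})$. We also obtain the exact order for box-counting boundaries, left open by Castro, Willett and Nowak (2005), and the minimax exponents of active isotonic and quasi-concave regression.

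## 1 Introduction

In field estimation and imaging, the sensor can often decide where to measure next. Sometimes this freedom is useless: a Hölder function is estimated as well by uniform sampling as by any adaptive scheme. Sometimes it changes the rate: an edge of known contrast is located much faster by bisection. Most signals lie between these cases. They have smooth regions separated by edges that may cross, enclose thin slivers, or fade to zero contrast. We ask which property of a function class determines its rate under active sampling.

The usual strategy detects the edges from a preliminary sample and then samples near them. It requires the edges to be visible at a coarse resolution. It also offers no guidance for classes that are not described by edges.

Our approach resembles the *cheap bandits* of Hanawal, Saligrama, Valko and Munos (2015). Their actions are *probes*, that is, uniform distributions on groups of nodes. Their algorithm moves in stages from wide probes to narrow ones and asks of the wide probes only coarse information. We use a similar schedule for estimation, with groups that are learned from the data.

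In each stage, the learner probes the region on which it has no estimate yet. It selects a description of the function that may leave a smaller region blank, and that region becomes the next probe. On a region of measure $\delta$, a mean squared error of $\varepsilon^2/\delta$ contributes only $\varepsilon^2$ to the total. One unit of entropy therefore costs about $\delta/\varepsilon^2$ queries there, compared with $1/\varepsilon^2$ under passive sampling. Fine detail is postponed until it is cheap, and edges never have to be detected explicitly.

## 2 Related Work

The closest work is by Castro, Willett and Nowak (2005). They showed that active sampling does not improve the rate over Hölder classes. For piecewise constant functions whose boundaries have box-counting dimension $d-1$, they proved an active lower bound of $n^{-1/(d-1)}$. They approached this exponent by multistage refinement under a *cusp-free* assumption, which makes the boundary visible at coarse scales, and they left the piecewise smooth case open.

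Smoother boundaries were treated by Korostelev (1999), Hall and Molchanov (2003) and, for classification, Castro and Nowak (2008). These results concern a single edge whose contrast or margin is controlled from below. Bull (2013) obtained gains in local sup-norm loss under a detectability condition. Dasarathy, Nowak and Zhu (2015) studied classification with box-counting boundaries, and Sabato and Munos (2014) studied parametric regression.

For passive regression, the connection between entropy and rates is classical (Yang and Barron, 1999). Entropy bounds for active classification involve a further quantity, the disagreement coefficient (Hanneke, 2011).

We borrow three devices. Querying where a predictor abstains appears in El-Yaniv and Wiener (2012) and Zhang and Chaudhuri (2014). Trading the number of points against the precision at each point is Levin's work-investment strategy (see Goldreich, 2017). Recovering a number from its phases at dyadic frequencies is the principle of phase estimation (Kitaev, 1995).

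Our main contribution is a pair of entropy bounds for active regression over general classes. They give the following rates for the squared $L^2$ error, where $s_n=n^{-2\alpha/(2\alpha+d)}$.

| Class on $[0,1]^d$, $d\ge2$ | Passive, up to logarithms | Active, this paper |
|---|---|---|
| Smooth pieces, $\gamma$-smooth boundaries | $s_n+n^{-\gamma/(\gamma+d-1)}$ | $s_n+n^{-\gamma/(d-1)}$ |
| Smooth pieces, convex boundaries | $s_n+n^{-2/(d+1)}$ | $s_n+n^{-2/(d-1)}$ |
| Smooth pieces, box-counting boundaries | $s_n+n^{-1/d}$ | $s_n+n^{-1/(d-1)}$ |
| Isotonic functions | $n^{-1/d}$ | $n^{-2/(d+2)}+n^{-1/(d-1)}$ |

The first three active rates are sharp up to constants, and the last up to logarithms. For the passive rates, see Korostelev and Tsybakov (1993), Castro et al. (2005), Imaizumi and Fukumizu (2019) and Han et al. (2019).

## 3 Problem Setup

Let $(\mathcal X,\mu)$ be a known probability space and let $\|\cdot\|$ be the norm of $L^2(\mu)$. All sets and functions are measurable. The constants $c,C>0$ are absolute in the general results. In the applications they may depend on the parameters of the class.

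### 3.1 Regression function

The unknown function $f$ belongs to a known class $\mathcal F$ of functions $\mathcal X\to[-1,1]$. A query at $x$ returns $f(x)+\xi$, where $\xi$ is a fresh standard Gaussian variable. A point may be queried repeatedly. Our upper bounds use only that the noise variables are independent, centered and 1-sub-Gaussian.

### 3.2 Probes and sketches

The *probe* on a set $U$ is the distribution $\mu_U=\mu(\cdot\mid U)$. Its *width* is $\mu(U)$.

A *sketch* is a pair $p=(g,A)$ consisting of a function $g:\mathcal X\to[-1,1]$ and a *blank set* $A\subseteq\mathcal X$. Its loss under a distribution $\nu$ is
$$\ell_\nu(p)=\int_{\mathcal X\setminus A}(f-g)^2\,d\nu .$$

### 3.3 Learning setting and performance metrics

A policy makes at most $n$ queries, each chosen from the past observations and internal randomness. It returns an estimate $\hat f$ on all of $\mathcal X$. The minimax risk is
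$$R_n(\mathcal F)=\inf_{\text{policies}}\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat f-f\|^2 .$$
We write $N(\varepsilon)$ for the least $n$ at which some policy has risk at most $\varepsilon^2$ for every $f\in\mathcal F$. For $\varepsilon\in(0,1/2]$, we put $L=\lceil\log_2\varepsilon^{-2}\rceil$.

## 4 A Single Probe: Passive Regression

A passive learner draws all its points from the widest probe, $\mu$. Least squares over an $\varepsilon$-net of cardinality $e^H$ reaches risk $O(\varepsilon^2)$ with $O((1+H)/\varepsilon^2)$ observations. This order is optimal for sufficiently rich classes (Yang and Barron, 1999). For an active learner, the following quantities take the place of $H$.

**Definition 1 (Mean entropy).** Let $H(\delta,\varepsilon)$ be the logarithm of the least number of sketches, all with $\mu(A)\le\delta$, such that every $f\in\mathcal F$ has $\ell_\mu(g,A)\le\varepsilon^2$ for one of them. Define $H^\circ(\delta,\varepsilon)$ in the same way, but count only the functions $g$, so that $A$ may depend freely on $f$ subject to $\mu(A)\le\delta$. The upper and lower *mean entropies* are
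$$\overline H(\varepsilon)=\int_0^1H(\delta,\varepsilon)\,d\delta,\qquad \underline H(\varepsilon)=\int_0^1H^\circ(\delta,\varepsilon)\,d\delta .$$

Both integrands are nonincreasing in $\delta$, and at $\delta=0$ both equal the metric entropy. Thus $\underline H(\varepsilon)\le\overline H(\varepsilon)\le H(0,\varepsilon)$. The two notions differ only in whether the cover must name the set on which it fails, much as bracketing differs from covering.

## 5 Shrinking Probes: Cheap Regression

We now show that, up to logarithmic factors, the active sample size is at most $(1+\overline H)/\varepsilon^2$, and that for a large family of classes it is at least $\underline H/\varepsilon^2$.

### 5.1 Lower bound

We call $\mathcal F$ *closed under contractions* if $\varphi\circ f\in\mathcal F$ whenever $f\in\mathcal F$ and $\varphi$ is 1-Lipschitz with $\varphi(0)=0$. Among functions bounded by one, examples include Lipschitz balls on metric spaces, total-variation balls, and piecewise constant functions over any family of partitions. Signals of bounded Laplacian energy on a graph are another example.

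**Proposition 1.** *If $\mathcal F$ is closed under contractions and $\varepsilon\in(0,1/2]$, then*
$$N(\varepsilon)\ \ge\ \frac{\underline H(24\sqrt L\,\varepsilon)-2L}{2240\,L^3\varepsilon^2}.$$

The proof passes $f$ through sinusoids of small amplitude. A query to such a function carries little information, wherever it is placed. Learnability therefore forces these functions to have small entropy. Together they determine $f$ approximately outside a small set. The details are in Appendix A.

### 5.2 Selecting a sketch on one probe

We need to find a sketch whose loss is within a constant factor of the best, plus a tolerance $\theta$, at a cost of about $1/\theta$ per unit of entropy. Least squares is unsuitable here. Different sketches are charged on different sets, so the squared noise does not cancel when they are compared. We instead query many points with low precision and few points with high precision, and count disagreements.

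> **Select**$(\nu,\mathcal P,\theta)$, for a finite family $\mathcal P$ of sketches and $\theta\in(0,1]$
>
> 1. Set $h=\lceil\log(e|\mathcal P|)\rceil$ and $a_i=2^i\sqrt\theta$. Let $I\ge0$ be the first index with $a_I\ge1$.
> 2. For $i=0,\dots,I$, draw $4^ih$ independent points from $\nu$. Query each point $\lceil 6(i+1)/a_i^2\rceil$ times and record its average $\bar y$.
> 3. Say that a point $x$ of level $i$ *violates* $(g,A)$ if $x\notin A$ and $|\bar y-g(x)|>2a_i$.
> 4. Return a sketch $\hat p\in\mathcal P$ with the fewest violations in total.

**Proposition 2.** *For every $f:\mathcal X\to[-1,1]$, Select makes at most $C\theta^{-1}\log(e|\mathcal P|)\log^2(2/\theta)$ queries, and*
$$\mathbb E\,\ell_\nu(\hat p)\le114\Big(\min_{p\in\mathcal P}\ell_\nu(p)+\theta\Big).$$

The proof is in Appendix B. Nothing is assumed about $f$ on the blank set of the best sketch. A thin feature may remain undetected, but the proposition bounds the error it causes.

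### 5.3 Algorithm: CheapFit

> **Algorithm 1: CheapFit**
>
> **Input:** widths $1=\delta_0>\delta_1>\dots>\delta_J$; finite families $\mathcal P_j$ of sketches with $\mu(A)\le\delta_j$; tolerances $0<\varepsilon_j^2\le\delta_{j-1}$.
>
> **Initialization:** $U_0\leftarrow\mathcal X$ and $\hat f\leftarrow0$.
>
> **For** $j=1,\dots,J$, stopping early if $\mu(U_{j-1})=0$:
>
> 1. $(g_j,A_j)\leftarrow\text{Select}(\mu_{U_{j-1}},\ \mathcal P_j,\ \varepsilon_j^2/\delta_{j-1})$.
> 2. Set $\hat f\leftarrow g_j$ on $U_{j-1}\setminus A_j$.
> 3. Set $U_j\leftarrow U_{j-1}\cap A_j$.
>
> **Return** $\hat f$.

**Theorem 1.** *(i) For every $f:\mathcal X\to[-1,1]$, CheapFit satisfies*
$$\mathbb E\|\hat f-f\|^2\le\delta_J+114\sum_{j=1}^J\Big(\min_{p\in\mathcal P_j}\ell_\mu(p)+\varepsilon_j^2\Big),\tag{1}$$
*and its number of queries is at most*
$$C\sum_{j=1}^J\frac{\delta_{j-1}}{\varepsilon_j^2}\,\log(e|\mathcal P_j|)\,\log^2\frac{2\delta_{j-1}}{\varepsilon_j^2}.\tag{2}$$

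*(ii) For every class $\mathcal F$ and every $\varepsilon\in(0,1/2]$,*
$$N(16\sqrt L\,\varepsilon)\le CL^2\,\frac{1+\overline H(\varepsilon)}{\varepsilon^2}.$$

**Corollary 1.** *Let $\mathcal F$ be closed under contractions. If both mean entropies are $\varepsilon^{-q+o(1)}$ for some $q>0$, then $R_n(\mathcal F)=n^{-2/(2+q)+o(1)}$.*

Both statements are proved in Appendix C.

**Remark 1.** Corollary 1 is the passive formula with mean entropy in place of metric entropy. Active sampling helps when most of the entropy can be removed by leaving a small set blank. Conversely, suppose that $\mathcal F$ is closed under contractions and that $H^\circ(1/2,\varepsilon)$ has the same positive exponent as $H(0,\varepsilon)$. Both mean entropies then have that exponent, and there is no polynomial gain.

**Remark 2.** We do not claim a characterization when the two mean entropies have different exponents. Entropy cannot capture every class, since a class may encode the identity of its members on a null set that an active learner can read.

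### 5.4 Computational complexity and adaptivity

In Theorems 1(ii), 2 and 3, CheapFit uses $O(\log(1/\varepsilon))$ rounds of adaptivity. Select searches a finite cover, which can be exponentially large. Our results concern the number of queries, and we make no claim of polynomial running time.

## 6 Applications

Let $\mathcal X=[0,1]^d$ with $d\ge2$, and let $\mu$ be Lebesgue measure. Fix $\alpha,\gamma>0$ and $\Lambda\ge1$. Let $\Sigma^\alpha$ be the set of $[-1,1]$-valued functions in the Hölder ball of smoothness $\alpha$ and radius $\Lambda$. We consider three families $\mathcal D$ of sets, each with an entropy exponent $\rho$:

- Epigraphs $\{x:x_i\ge b(x_{-i})\}$, where $i$ is any coordinate and $b$ lies in the Hölder ball of smoothness $\gamma$ and radius $\Lambda$. Here $\rho=(d-1)/\gamma$.
- Convex sets, with $\rho=(d-1)/2$.
- Upper sets for the coordinatewise order, with $\rho=d-1$.

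### 6.1 Piecewise smooth functions

Fix an integer $K\ge1$ and let $\mathcal D$ be one of the first two families. The class $\mathrm{PS}(\alpha,\mathcal D)$ consists of the functions
$$f(x)=g_{\sigma(x)}(x),\qquad \sigma(x)=(\mathbf 1_{D_1}(x),\dots,\mathbf 1_{D_K}(x)),$$
where $D_1,\dots,D_K\in\mathcal D$ and $g_\sigma\in\Sigma^\alpha$ for each $\sigma\in\{0,1\}^K$. Boundaries may cross or touch, and jumps may be arbitrarily small.

The box-counting class $\mathrm{PB}(\alpha)$ places no limit on the number of pieces. It consists of the functions $f:\mathcal X\to[-1,1]$ that admit a set $B$ with two properties:

- For each $k\ge0$, the set $B$ meets at most $\beta2^{k(d-1)}$ closed dyadic cubes of side $2^{-k}$.
- On each dyadic cube of side $r$ that misses $B$, the function $f$ is uniformly within $\Lambda r^\alpha$ of a polynomial of degree less than $\alpha$.

We fix $\beta$ large enough that graphs of 1-Lipschitz functions are admissible as $B$. For this class we put $\rho=d-1$.

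**Theorem 2.** *For $\mathcal F=\mathrm{PS}(\alpha,\mathcal D)$ and for $\mathcal F=\mathrm{PB}(\alpha)$,*
$$R_n(\mathcal F)=\Theta\big(n^{-2\alpha/(2\alpha+d)}+n^{-1/\rho}\big).$$

For example, take $d=3$, $\gamma=2$ and $\alpha=6$. The passive rate is $n^{-1/2}$, and so is the active rate when only the box-counting dimension of the boundary is known. With the smoothness of the boundary taken into account, the active rate is $n^{-4/5}$. The proof is in Appendix D.

### 6.2 Shape constraints

Let $\mathrm{LS}(\mathcal D)$ be the class of functions $f:\mathcal X\to[0,1]$ whose superlevel sets $\{f\ge y\}$ all belong to $\mathcal D$. Upper sets give the isotonic functions, and convex sets give the quasi-concave functions.

**Theorem 3.** *For these two families and all sufficiently large $n$,*
$$c\big(n^{-2/(3+\rho)}+n^{-1/\rho}\big)\le R_n(\mathrm{LS}(\mathcal D))\le(\log n)^C\big(n^{-2/(3+\rho)}+n^{-1/\rho}\big).$$

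Active sampling thus improves the exponent of isotonic regression for every $d\ge3$, but not for $d=2$. For quasi-concave regression, the active exponent is $\min\{4/(d+5),\,2/(d-1)\}$. The proof is in Appendix E.

## 7 Conclusion

We bounded the sample complexity of active regression from above and below by mean entropies. The upper bound holds for every bounded class and comes from probes of decreasing width. It yields sharp rates for piecewise smooth functions with no assumption that the edges are detectable. Efficient implementations for particular classes, and sharp bounds when the two mean entropies differ, remain open.

## References

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.*

Bull, A. D. (2013). Spatially-adaptive sensing in nonparametric regression. *Ann. Statist.*

Castro, R. and Nowak, R. (2008). Minimax bounds for active learning. *IEEE Trans. Inform. Theory.*

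Castro, R., Willett, R. and Nowak, R. (2005). Faster rates in regression via active learning. *NIPS*; extended version, UW–Madison Technical Report ECE-05-3.

Dasarathy, G., Nowak, R. and Zhu, X. (2015). S²: An efficient graph based active learning algorithm with application to nonparametric classification. *COLT.*

Dudley, R. M. (1999). *Uniform Central Limit Theorems.* Cambridge University Press.

El-Yaniv, R. and Wiener, Y. (2012). Active learning via perfect selective classification. *JMLR.*

Goldreich, O. (2017). *Introduction to Property Testing.* Cambridge University Press.

Hall, P. and Molchanov, I. (2003). Sequential methods for design-adaptive estimation of discontinuities in regression curves and surfaces. *Ann. Statist.*

Han, Q., Wang, T., Chatterjee, S. and Samworth, R. (2019). Isotonic regression in general dimensions. *Ann. Statist.*

Hanawal, M. K., Saligrama, V., Valko, M. and Munos, R. (2015). Cheap bandits. *ICML.*

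Hanneke, S. (2011). Rates of convergence in active learning. *Ann. Statist.*

Imaizumi, M. and Fukumizu, K. (2019). Deep neural networks learn non-smooth functions effectively. *AISTATS.*

Kitaev, A. (1995). Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk.*

Korostelev, A. (1999). On minimax rates of convergence in image models under sequential design. *Statist. Probab. Lett.*

Korostelev, A. and Tsybakov, A. (1993). *Minimax Theory of Image Reconstruction.* Springer.

Sabato, S. and Munos, R. (2014). Active regression by stratification. *NIPS.*

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation.* Springer.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*

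Zhang, C. and Chaudhuri, K. (2014). Beyond disagreement-based agnostic active learning. *NIPS.*

## A Proof of Proposition 1

We start with a standard consequence of Fano's inequality.

**Lemma 1.** *Suppose that $N(\varepsilon)\le n$. Let $f_1,\dots,f_M\in\mathcal F$ have pairwise distances greater than $4\varepsilon$, and suppose that $\sup_x|f_i(x)-f_0(x)|\le t$ for all $i$ and some function $f_0$. Then $\log M\le nt^2+1$.*

*Proof.* Run a policy of risk at most $\varepsilon^2$ on $f_V$, with $V$ uniform on $\{1,\dots,M\}$. By Markov's inequality, $\|\hat f-f_V\|\le2\varepsilon$ with probability at least $3/4$. On this event, the $f_i$ nearest to $\hat f$ is $f_V$.

Let $P_i$ be the law of the transcript under $f_i$, including the internal randomness. By the chain rule,
$$\mathrm{KL}(P_i\,\|\,P_0)=\tfrac12\,\mathbb E_i\sum_{s}\big(f_i(x_s)-f_0(x_s)\big)^2\le nt^2/2 ,$$
where the sum runs over the queries. The mutual information between $V$ and the transcript is therefore at most $nt^2/2$. Fano's inequality gives $\frac34\log M\le nt^2/2+\log2$, which implies the claim. ∎

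By taking a maximal separated set, we see that $\{f\in\mathcal F:\sup|f|\le t\}$ can be partitioned into at most $e^{nt^2+1}$ parts of diameter at most $8\varepsilon$.

Now let $n=N(\varepsilon)$, which we may assume is finite. Fix $\delta\in(0,1]$ and put $\tau^2=140L\varepsilon^2/\delta$. For $k=0,\dots,L-1$, define
$$t_k=\min(2^{-k},\tau),\qquad\varphi_k(y)=t_k\sin(2^ky),\qquad\psi_k(y)=t_k\big(\cos(2^ky)-1\big).$$
These $2L$ maps are 1-Lipschitz, vanish at zero and are bounded by $t=2\min(1,\tau)$. Their compositions with any $f\in\mathcal F$ therefore lie in the set partitioned above.

Label $f$ by the parts that contain its $2L$ compositions. The logarithm of the number of labels is at most
$$2L\big(4n\min(1,\tau^2)+1\big).\tag{3}$$

Let $f$ and $g$ have the same label, and put $\Delta=|f-g|$. Adding the squared distances for $\varphi_k$ and $\psi_k$ gives
$$t_k^2\int4\sin^2(2^{k-1}\Delta)\,d\mu\le128\,\varepsilon^2 .$$
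On the set $S_k=\{2^{-k}<\Delta\le2^{1-k}\}$, the integrand is at least $4\sin^2(1/2)>0.919$. Hence
$$\mu(S_k)\le140\,\varepsilon^2/t_k^2 .$$

Let $A$ be the union of the sets $S_k$ for which $t_k=\tau$. Then $\mu(A)\le140L\varepsilon^2/\tau^2=\delta$. For every other $k$ we have $t_k=2^{-k}$, and so $\int_{S_k}\Delta^2d\mu\le560\,\varepsilon^2$. Outside all the $S_k$, we have $\Delta\le2^{1-L}\le\varepsilon$. Therefore
$$\int_{\mathcal X\setminus A}\Delta^2\,d\mu\le561L\varepsilon^2\le(24\sqrt L\,\varepsilon)^2 .$$
Choosing one $g$ for each label shows that $H^\circ(\delta,24\sqrt L\varepsilon)$ is at most (3).

For $u>0$, we have $\int_0^1\min(1,u/\delta)\,d\delta\le u\,(1+\log_+(1/u))$. With $u=140L\varepsilon^2$, this is at most $280L^2\varepsilon^2$. Integrating (3) over $\delta$ gives
$$\underline H(24\sqrt L\,\varepsilon)\le2240\,L^3n\varepsilon^2+2L .\qquad∎$$

## B Proof of Proposition 2

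**Number of queries.** Since $a_i\le2$, each point of level $i$ is queried at most $(6i+10)/a_i^2$ times. Level $i$ therefore uses at most $(6i+10)h/\theta$ queries. Summing over $i\le I\le1+\frac12\log_2(1/\theta)$ gives the stated bound.

**Expected number of violations.** Fix $p=(g,A)$ and put $\Delta=|f-g|\mathbf 1_{\mathcal X\setminus A}$, which takes values in $[0,2]$. Let $Z(p)$ be the number of violations of $p$, and let $z(p)=\mathbb EZ(p)$. Given a point $x$ of level $i$,
$$\Pr\big(|\bar y-f(x)|>a_i\big)\le2e^{-3(i+1)}\le8^{-(i+1)} .$$
The probability $\pi_i$ that a point of level $i$ violates $p$ thus satisfies
$$\tfrac78\,\nu(\Delta>3a_i)\le\pi_i\le\nu(\Delta>a_i)+8^{-(i+1)} .\tag{4}$$

We also have the pointwise inequalities
$$\sum_{i=0}^Ia_i^2\mathbf 1\{\Delta>a_i\}\le\tfrac43\Delta^2,\qquad \Delta^2\le9\theta+36\sum_{i=0}^Ia_i^2\mathbf 1\{\Delta>3a_i\}.\tag{5}$$
The first is a geometric sum. The second is immediate if $\Delta\le3a_0$. Otherwise, take the largest $i$ with $3a_i<\Delta$. Since $3a_I>2$, we have $i<I$, and so $\Delta\le3a_{i+1}=6a_i$.

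The sample sizes were chosen so that $(\theta/h)\,z(p)=\sum_ia_i^2\pi_i$. Combining (4) and (5) gives
$$\frac\theta h\,z(p)\le\frac43\ell_\nu(p)+\frac\theta4,\qquad \ell_\nu(p)\le9\theta+42\,\frac\theta h\,z(p).\tag{6}$$

**Selection.** The count $Z(p)$ is a sum of independent Bernoulli variables. Hence $\mathbb Ee^{-Z(p)}\le e^{-(1-1/e)z(p)}\le e^{-z(p)/2}$. By Jensen's inequality,
$$\mathbb E\max_{p\in\mathcal P}\big(z(p)/2-Z(p)\big)\le\log\sum_{p\in\mathcal P}\mathbb Ee^{z(p)/2-Z(p)}\le h .$$
Let $p^*$ minimize $\ell_\nu$ over $\mathcal P$. Since $Z(\hat p)\le Z(p^*)$, we obtain $\mathbb Ez(\hat p)\le2z(p^*)+2h$. Applying both parts of (6),
$$\mathbb E\,\ell_\nu(\hat p)\le9\theta+84\Big(\frac43\ell_\nu(p^*)+\frac\theta4+\theta\Big)=112\,\ell_\nu(p^*)+114\,\theta .\qquad∎$$

## C Analysis of CheapFit

### C.1 Proof of Theorem 1

(i) Since $U_j\subseteq A_j$, we always have $\mu(U_j)\le\delta_j$. Condition on the stages before $j$ and write $U=U_{j-1}$. For every sketch $p=(g,A)$,
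$$\mu(U)\,\ell_{\mu_U}(p)=\int_{U\setminus A}(f-g)^2d\mu\le\ell_\mu(p).$$
Multiplying the bound of Proposition 2 by $\mu(U)\le\delta_{j-1}$ gives
$$\mathbb E\int_{U_{j-1}\setminus U_j}(f-\hat f)^2d\mu\le114\Big(\min_{p\in\mathcal P_j}\ell_\mu(p)+\varepsilon_j^2\Big).$$
The sets $U_{j-1}\setminus U_j$ and $U_J$ partition $\mathcal X$, and the error on $U_J$ is at most $\delta_J$. If the algorithm stops early, the remaining set is null and contributes nothing. This proves (1). Summing the query bounds of Proposition 2 proves (2).

(ii) We may assume that $\overline H(\varepsilon)<\infty$. Take $J=L$, $\delta_j=2^{-j}$ and $\varepsilon_j=\varepsilon$, so that $\delta_L\le\varepsilon^2<\delta_{L-1}$. Let $\mathcal P_j$ attain $H(2^{-j},\varepsilon)$.

By (1), the risk is at most $229L\varepsilon^2\le(16\sqrt L\varepsilon)^2$. By (2), the number of queries is at most
$$CL^2\varepsilon^{-2}\sum_{j=1}^L2^{-j}\big(1+H(2^{-j},\varepsilon)\big).$$
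Monotonicity gives $2^{-j}H(2^{-j},\varepsilon)\le2\int_{2^{-j-1}}^{2^{-j}}H(\delta,\varepsilon)\,d\delta$. The sum is therefore at most $1+2\overline H(\varepsilon)$. ∎

### C.2 Proof of Corollary 1

Since $L=\varepsilon^{-o(1)}$ and $N$ is monotone, Proposition 1 and Theorem 1(ii) give $N(\varepsilon)=\varepsilon^{-2-q+o(1)}$. Inverting this relation gives the rate. ∎

## D Proof of Theorem 2

We use two classical facts.

**Fact 1** (Kolmogorov and Tikhomirov, 1959; for the bump construction, see Tsybakov, 2009, Section 2.6). A Hölder ball of smoothness $\alpha$ and any fixed positive radius on $[0,1]^d$ has a sup-norm $\varepsilon$-net of size at most $\exp(C\varepsilon^{-d/\alpha})$. For small $\varepsilon$, it contains at least $\exp(c\varepsilon^{-d/\alpha})$ functions bounded by $C\varepsilon$ whose pairwise $L^2$ distances exceed $4\varepsilon$.

**Fact 2** (Bronshtein, 1976; Dudley, 1999, Chapter 8). Each family $\mathcal D$ of Section 6 is covered by at most $\exp(C\delta^{-\rho})$ brackets $D^-\subseteq D\subseteq D^+$ with $\mu(D^+\setminus D^-)\le\delta$. For small $\delta$, it contains at least $\exp(c\delta^{-\rho})$ sets whose pairwise symmetric differences have measure greater than $\delta$.

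### D.1 Lower bound

Both classes contain a Hölder ball. Fact 1 and Lemma 1, with $t=C\varepsilon$, give $N(\varepsilon)\ge c\varepsilon^{-2-d/\alpha}$.

The class $\mathrm{PS}$ contains the indicators of the sets in $\mathcal D$. The class $\mathrm{PB}$ contains the indicators of 1-Lipschitz epigraphs, for which $\rho=d-1$. Fact 2 with $\delta=16\varepsilon^2$ and Lemma 1 with $t=1$ give $N(\varepsilon)\ge c\varepsilon^{-2\rho}$. Inverting the two bounds proves the lower bound.

### D.2 Approximation by sketches

**Lemma 2.** *Both classes have the following properties.*

*(a) There is $\kappa\in(0,1]$ such that, for every $f\in\mathcal F$ and $k\ge0$, on all but at most $C2^{k(d-\kappa)}$ dyadic cubes of side $2^{-k}$, the function $f$ is uniformly within $C2^{-k\alpha}$ of a polynomial of degree less than $\alpha$.*

*(b) For $\delta,\varepsilon\in(0,1]$,*
$$H(\delta,\varepsilon)\le C\varepsilon^{-d/\alpha}\log(2/\varepsilon)+C\delta^{-\rho}\log(2+\delta/\varepsilon^2).$$

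*Proof for $\mathrm{PS}$.* The boundary of a set in $\mathcal D$ meets at most $C2^{k(d-\kappa)}$ cubes, with $\kappa=\min(\gamma,1)$ for epigraphs and $\kappa=1$ for convex sets. On a cube that meets none of the $K$ boundaries, $f$ equals a single $g_\sigma$. Taylor's theorem then gives (a).

For (b), replace each $g_\sigma$ by an element of a sup-norm $\varepsilon$-net. Enclose each $D_i$ in a bracket with gap at most $\delta/K$, and let $A$ be the union of the gaps. Outside $A$ the brackets determine $\sigma(x)$, and hence determine $f(x)$ to within $\varepsilon$. By Facts 1 and 2, there are at most $\exp(C\varepsilon^{-d/\alpha}+C\delta^{-\rho})$ such sketches.

*Proof for $\mathrm{PB}$.* Property (a) holds by definition, with $\kappa=1$.

For (b), let $k\ge0$ be the least integer with $\beta2^{-k}\le\delta$. Let $A$ be the union of the cubes of level $k$ that meet $B$, so that $\mu(A)\le\delta$. The cubes of level at most $k$ that meet $B$ form a tree with at most $C2^{k(d-1)}$ nodes. Such a tree is specified by $2^d$ bits per node, so there are at most $\exp(C\delta^{-(d-1)})$ choices.

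The tree determines a tiling of $\mathcal X\setminus A$, up to a null set, by maximal dyadic cubes that miss $B$. At level $i\le k$ there are at most $C2^{i(d-1)}$ tiles, of total measure at most $C2^{-i}$.

Let $i_0\ge0$ be the least integer with $\Lambda2^{-\alpha i_0}\le\varepsilon/2$. Subdivide the tiles of level less than $i_0$ into cubes of level $i_0$. This creates at most $C\varepsilon^{-d/\alpha}$ cubes. On every cube of the resulting tiling, $f$ is within $\varepsilon/2$ of a polynomial that is bounded by 2 on that cube. These polynomials lie in a ball of fixed dimension, which has a sup-norm $v$-net of logarithmic size at most $C\log(2+1/v)$.

Use $v=\varepsilon/4$ on the subdivided tiles. On an undivided tile of level $i$, use $v_i^2=c\,\varepsilon^22^{2i-k}$. For small $c$, the total squared rounding error is at most
$$\varepsilon^2/16+C\sum_{i\le k}2^{-i}v_i^2\le\varepsilon^2/4 .$$
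After clipping to $[-1,1]$, the sketch therefore has loss at most $\varepsilon^2$.

The subdivided tiles contribute the first term of (b). Since $v_i^{-2}\le C4^{k-i}\delta/\varepsilon^2$, the undivided tiles contribute at most
$$C\sum_{i\le k}2^{i(d-1)}\big(k-i+\log(2+\delta/\varepsilon^2)\big)\le C\delta^{-(d-1)}\log(2+\delta/\varepsilon^2).\qquad∎$$

### D.3 Upper bound

Let $\varepsilon$ be small. To avoid logarithmic factors, we estimate the smooth part passively and use the first stage only to choose where that estimate should be left blank.

**Pilot estimate.** Let $k$ be the least integer with $2^{-k\alpha}\le\varepsilon$. There are $M\le C\varepsilon^{-d/\alpha}$ cubes of level $k$. In each cube, query $\lceil\varepsilon^{-2}\rceil$ independent uniform points. Take a basis of the polynomials of degree less than $\alpha$ that is orthonormal for the uniform distribution on the cube, and estimate the coefficients of $f$ by sample means. Each estimate is unbiased and has variance at most $2\varepsilon^2$. Let $\tilde g$ be the resulting piecewise polynomial, clipped to $[-1,1]$.

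The pilot costs at most $C\varepsilon^{-2-d/\alpha}$ queries. By Lemma 2(a), the number of exceptional cubes is at most a known integer $M'$ with $M'/M\le C\varepsilon^{\kappa/\alpha}$. If $A^*$ is their union, then
$$\mathbb E\,\ell_\mu(\tilde g,A^*)\le C\varepsilon^2 .\tag{7}$$

**Schedule.** Let $S\ge0$ be the least integer with $2^S\varepsilon^2\ge M'/M$. Put $J=S+1$ and $\delta_j=2^{J-j}\varepsilon^2$ for $1\le j\le J$. Then
$$S\le C\log(1/\varepsilon),\qquad \delta_1\le C\varepsilon^{\min(2,\kappa/\alpha)}<1 .\tag{8}$$
Let $\mathcal P_1$ consist of the sketches $(\tilde g,A)$ in which $A$ is a union of at most $M'$ cubes, and put $\varepsilon_1=\varepsilon$. For $j\ge2$, write $s=J-j+1$, so that $\delta_{j-1}=2^s\varepsilon^2$. Put $\varepsilon_j=\varepsilon/s$ and let $\mathcal P_j$ attain $H(\delta_j,\varepsilon_j)$.

**Risk.** Apply (1) conditionally on the pilot. By (7) and the convergence of $\sum s^{-2}$, the risk is at most $C\varepsilon^2$.

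**Queries.** We have $\log|\mathcal P_1|\le M'\log(M+1)$. By (2), the first stage costs at most $C\delta_1\varepsilon^{-2-d/\alpha}\log^3(1/\varepsilon)$, which is $O(\varepsilon^{-2-d/\alpha})$ by (8).

By (2) and Lemma 2(b), the remaining stages cost at most
$$C\sum_{s=1}^S2^ss^4\,(s/\varepsilon)^{d/\alpha}\log(2s/\varepsilon)\;+\;C\varepsilon^{-2\rho}\sum_{s=1}^S2^{s(1-\rho)}s^5 .$$
Since $2^S=\delta_1/\varepsilon^2$, the first term is at most $\delta_1\varepsilon^{-2-d/\alpha}\log^C(1/\varepsilon)$. This is again $O(\varepsilon^{-2-d/\alpha})$ by (8).

If $\rho>1$, the second term is $O(\varepsilon^{-2\rho})$. If $\rho\le1$, then $2^s\varepsilon^2\le1$ shows that it is at most $C\varepsilon^{-2}S^6=O(\varepsilon^{-2-d/\alpha})$.

We conclude that $N(C\varepsilon)\le C(\varepsilon^{-2-d/\alpha}+\varepsilon^{-2\rho})$. Taking $\varepsilon^2$ to be a large multiple of $n^{-2\alpha/(2\alpha+d)}+n^{-1/\rho}$ completes the proof. ∎

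**Remark 3.** The same facts verify the hypothesis of Corollary 1 for the piecewise constant subclass of $\mathrm{PS}$ when $\rho>1$. Brackets give $H(\delta,\varepsilon)\le C\max(\delta,\varepsilon^2)^{-\rho}+C\log(2/\varepsilon)$. For $\delta\le\varepsilon^2$, two indicators that share a function $g$ in the definition of $H^\circ$ differ on measure at most $2\delta+4\varepsilon^2$. Fact 2 then gives $H^\circ(\delta,\varepsilon)\ge c\varepsilon^{-2\rho}$. Both mean entropies are therefore of order $\varepsilon^{2-2\rho}$, whereas the metric entropy is of order $\varepsilon^{-2\rho}$.

## E Proof of Theorem 3

### E.1 Upper bound

Let $\varepsilon=2^{-T}$ and let $a$ range over $\varepsilon,2\varepsilon,4\varepsilon,\dots,1$. For each $a$, enclose each of the $1/a$ sets $\{f\ge ia\}$, $1\le i\le1/a$, in a bracket with gap at most $\varepsilon^2/a$. By Fact 2, the logarithm of the number of choices at scale $a$ is at most $Ca^{\rho-1}\varepsilon^{-2\rho}$.

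The union $E_a$ of these gaps has measure at most $\varepsilon^2/a^2$. Outside $E_a$, the brackets determine $g_a=a\lfloor f/a\rfloor$, which is within $a$ of $f$.

We build a sketch as follows. If $\delta\ge\varepsilon^2$, use the scales up to the first $a$ with $\varepsilon^2/a^2\le\delta$, and take that $E_a$ as the blank set. If $\delta<\varepsilon^2$, use all scales and leave nothing blank. Put $g(x)=g_a(x)$ for the smallest scale in use with $x\notin E_a$, and put $g(x)=0$ if there is none. In either case, the loss is at most
$$2\varepsilon^2+\sum_{a>\varepsilon}a^2\mu(E_{a/2})\le(2+4T)\varepsilon^2 .$$

Scale $a$ is used only when $\delta\le4\varepsilon^2/a^2$. Integrating over $\delta$ gives
$$\overline H\big(\sqrt{2+4T}\,\varepsilon\big)\le C\sum_aa^{\rho-3}\varepsilon^{2-2\rho}\le C(T+1)\,\varepsilon^2\big(\varepsilon^{-3-\rho}+\varepsilon^{-2\rho}\big).$$
By Theorem 1(ii), $N(CT\varepsilon)\le CT^3(\varepsilon^{-3-\rho}+\varepsilon^{-2\rho})$ for all large $T$. This proves the upper bound.

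### E.2 Lower bound

The indicators of the sets in $\mathcal D$ belong to the class, so $N(\varepsilon)\ge c\varepsilon^{-2\rho}$ as in D.1. It remains to prove $N(\varepsilon)\ge c\varepsilon^{-3-\rho}$.

**Isotonic functions.** Let $f_0(x)=\frac14+\frac1{2d}\sum_ix_i$. Add to $f_0$ the packing of Fact 1 with $\alpha=1$ and Lipschitz constant at most $1/(2d)$. For small $\varepsilon$, the resulting functions are isotonic and take values in $[0,1]$. Lemma 1 with $t=C\varepsilon$ gives $N(\varepsilon)\ge c\varepsilon^{-2-d}=c\varepsilon^{-3-\rho}$.

**Quasi-concave functions.** For small $a$, take the balls of radii $\frac14+ia$, for $1\le i\le1/(4a)$, centered at the middle of the cube. In each ball choose at least $ca^{-(d-1)/2}$ disjoint caps of height $a/2$. Each cap has volume at least $ca^{(d+1)/2}$, and caps of different balls lie in disjoint shells.

Removing any collection of caps leaves nested convex sets $D_i$. Hence $a\sum_i\mathbf 1_{D_i}$ is quasi-concave and takes values in $[0,1]$. It is uniformly within $a$ of the function obtained when no cap is removed.

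There are at least $ca^{-(d+1)/2}$ caps in total. The Varshamov–Gilbert bound therefore gives $\exp(ca^{-(d+1)/2})$ such functions at pairwise distances at least $ca$. Take $a=C\varepsilon$ so that these distances exceed $4\varepsilon$. Lemma 1 with $t=a$ then gives
$$N(\varepsilon)\ge c\,\varepsilon^{-2-(d+1)/2}=c\,\varepsilon^{-3-\rho}.\qquad∎$$
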